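\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\CC}{\mathcal C}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\begin{frontmatter}

\title{A phase transition for local congruences in\\ variable selection from random datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In formal concept analysis, an attribute reduction groups the concepts of a dataset into classes, and the least local congruence containing it enlarges these classes until they are convex sublattices. We study the typical impact of this second step. Consider a context with $n$ objects and $n$ attributes in which each incidence is missing independently with probability $q$, where $nq(1-q)\to\infty$. Delete $k$ prescribed attributes, where $2\le k\le n/(\log n)^{C}$ and $C$ is an absolute constant. We prove that a phase transition occurs when $q$ has order $(kn^2)^{-1/3}$. With high probability, if $kn^2q^3\le 1/25$, then the $N$ concepts form $N^{1-o(1)}$ classes, whereas if $kn^2q^3\ge 100$, then they form a single class. Moreover, in almost all $n\times n$ contexts, every deletion of two or more attributes leads to a single class. The proofs rest on a relationship between local congruences and two-neighbour bootstrap percolation.
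\end{abstract}

\end{frontmatter}

\section{Introduction}

Selecting variables simplifies a dataset at the price of identifying pieces of information that were previously distinguished. In Formal Concept Analysis (FCA)~\cite{GW}, this price can be described exactly. The deletion of a set of attributes induces an equivalence relation on the concept lattice, and its classes are join-semilattices~\cite{BMRS}.

These classes need not be closed under meets. For this reason, Arag\'on, Medina and Ram\'irez-Poussa~\cite{AMRweak} introduced local congruences, which are the equivalence relations whose classes are convex sublattices, and proposed to complement an attribute reduction with the least local congruence containing it. The purpose is to obtain well-structured clusters while losing much less information than with a lattice congruence. In~\cite{AMRnon} they characterized the classes of an attribute reduction that are already convex sublattices. In~\cite{AMRimpact}, which is our starting point, they asked what impact the additional grouping has on the dataset, and gave procedures that modify the context for each concept absorbed into another class. Partitions of finite lattices into intervals have also been studied by Koyda and Stumme~\cite{KS}.

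These results leave open how large the impact is. An enlarged class may meet other classes, which must then be merged with it and enlarged again. The mechanism is a light correction of the attribute reduction only if this cascade stops early. Random contexts are a natural setting in which to decide whether it does. Their number of concepts has been studied in~\cite{Sakurai,Random26}, but we know of no earlier result about their local congruences.

In this paper, we locate the point at which the cascade becomes global, up to a constant factor. Consider an $n\times n$ context in which each incidence is missing independently with probability $q$, where $nq(1-q)\to\infty$, and delete $k\ge2$ prescribed attributes. Theorem~\ref{th:main} states that the following holds with high probability.
\begin{itemize}
\item If $kn^2q^3\le1/25$, then there is a set of at most $5knq=o(n)$ objects and attributes outside which any two grouped concepts coincide. On a logarithmic scale, the quotient is asymptotically as large as the concept lattice.
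\item If $kn^2q^3\ge100$ and $nq$ exceeds a fixed power of $\log n$, then all concepts are grouped into one class.
\end{itemize}
For $k=2$, the attribute reduction alone keeps at least a quarter of the concepts. Nevertheless, the local congruence collapses the whole lattice once the proportion of missing incidences reaches $4n^{-2/3}$. In almost all $n\times n$ contexts, the collapse occurs simultaneously for every choice of two or more attributes (Corollary~\ref{cor:all}).

The threshold comes from bootstrap percolation~\cite{CLR}, in which a vertex of a graph becomes infected when two of its neighbours are infected. We show that, in every finite context, this process on the graph of missing incidences confines the local congruence. The deleted attributes have about $knq$ neighbours, and the critical size of an initial infection in a sparse random graph has order $1/(nq^2)$, as proved by Janson, {\L}uczak, Turova and Vallier~\cite{JLTV}. Comparing these quantities gives the parameter $kn^2q^3$.

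The main difficulty is the converse, because complete infection of the graph does not imply the collapse of the lattice. Two intervals are merged only if they share a concept, and a concept is a maximal independent set of the entire graph. We construct a layered subcontext that collapses, and then independent sets that transmit its collapse to the whole context. The merging of intervals is analogous to the rectangles process of Aizenman and Lebowitz~\cite{AL}, and one step uses a freezing argument in the style of Beck~\cite{Beck}.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:graph} contains the deterministic results, which first bound the local congruence and then give conditions for its collapse. Section~\ref{sec:random} applies them to random contexts, and Section~\ref{sec:con} presents conclusions and open questions.

\section{Preliminaries}\label{sec:pre}

We recall in turn the required notions about contexts, local congruences and probability. All contexts are finite.

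\subsection{Formal concept analysis}

A \emph{context} $(A,B,R)$ consists of a set $A$ of attributes, a disjoint set $B$ of objects and a relation $R\subseteq A\times B$. Its \emph{non-incidence graph} $G$ is the bipartite graph on $V=A\cup B$ in which $a\in A$ and $b\in B$ are adjacent if $(a,b)\notin R$. We call $A$ and $B$ the \emph{sides} of $G$. Given $S\subseteq V$, we write $N(S)$ for the set of vertices with a neighbour in $S$, $N[S]$ for $S\cup N(S)$, and $G[S]$ for the induced subgraph.

A \emph{concept} is a pair $(X,Y)$ with $X=B\setminus N(Y)$ and $Y=A\setminus N(X)$. The sets $X$ and $Y$ are its \emph{extent} and \emph{intent}. Equivalently, $X\cup Y$ is a maximal independent set of $G$, and we identify the concept with this set. In particular, every independent set is contained in a concept. Ordered by inclusion of extents, which is reverse inclusion of intents, the concepts form the \emph{concept lattice} $\CC=\CC(A,B,R)$. The extent of a meet is the intersection of the extents, and the intent of a join is the intersection of the intents~\cite{GW}.

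Throughout the paper, $D\subseteq A$ is the set of selected attributes and $E=A\setminus D$ is the set of deleted ones. The equivalence relation induced by this reduction~\cite{BMRS} is
\[
\rho_D=\{(I,J)\in\CC\times\CC\mid I\cap D=J\cap D\}.
\]
Since a concept is determined by its intent, each class of $\rho_D$ has at most $2^{|E|}$ elements.

\subsection{Local congruences}

\begin{definition}[\cite{AMRweak}]
A \emph{local congruence} on a lattice is an equivalence relation all of whose classes are convex sublattices.
\end{definition}

In a finite lattice, this means that the classes are intervals. Local congruences are closed under intersection, so there is a least local congruence containing $\rho_D$. We denote it by $\delta_D$. Deleting more attributes can only enlarge it:
\begin{equation}\label{eq:mono}
D'\subseteq D\quad\Longrightarrow\quad\delta_D\subseteq\delta_{D'}.
\end{equation}
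If $E=\{a\}$, then every nontrivial class of $\rho_D$ consists of two concepts with intents $Y$ and $Y\cup\{a\}$. Such a class is an interval, and so $\delta_D=\rho_D$. Hence, only the case $|E|\ge2$ has to be studied.

\subsection{Random contexts}

In the \emph{random context} $\mathbb K(n,q)$ we have $|A|=|B|=n$, and each pair belongs to $R$ independently with probability $p=1-q$. Thus, each possible edge of $G$ is present with probability $q$. We write
\[
d=nq,\qquad \ell=-\log p,
\]
and note that $q\le\ell\le q/p$. Parameters may depend on $n$, which is always assumed to be large. An event holds \emph{with high probability} (whp) if its probability tends to $1$.

Besides the inequalities of Markov and Chebyshev, we use the Chernoff bound~\cite[Corollary 2.3]{JLR}: a binomial variable $\xi$ with mean $\mu$ satisfies
\begin{equation}\label{eq:chernoff}
\Pr(|\xi-\mu|\ge\varepsilon\mu)\le2e^{-\varepsilon^2\mu/3}\qquad(0<\varepsilon\le1).
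\end{equation}
We also use the elementary estimate
\begin{equation}\label{eq:low}
\Pr(\Bin(m,q)\le j)\le p^m\sum_{i=0}^{j}(mq/p)^i\le(1+mq/p)^jp^m .
\end{equation}

\section{Local congruences and the non-incidence graph}\label{sec:graph}

In this section, the context and the set $D$ are arbitrary.

\subsection{Confining a local congruence}

\begin{definition}
A set $H\subseteq V$ is \emph{$2$-closed} if every vertex outside $H$ has at most one neighbour in $H$. The least $2$-closed set containing $N[E]$ is denoted by $H_D$.
\end{definition}

The set $H_D$ is obtained from $N[E]$ by repeatedly adding a vertex with two neighbours in the current set. By keeping a counter at each vertex, it can be computed in time linear in the size of the table. The next result shows that every $2$-closed set provides a local congruence, much as arrow-closed subcontexts provide congruences~\cite{GW}.

\begin{theorem}\label{th:barrier}
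If $H$ is $2$-closed, then
\[
\theta_H=\{(I,J)\in\CC\times\CC\mid I\setminus H=J\setminus H\}
\]
is a local congruence. If moreover $N[E]\subseteq H$, then
\[
\rho_D\subseteq\delta_D\subseteq\theta_H\subseteq\rho_{D\setminus H}.
\]
\end{theorem}

\begin{proof}
The classes are convex, since extents and intents vary monotonically. Let $(I,J)\in\theta_H$. The extent of $I\wedge J$ is $I\cap J\cap B$, which agrees with that of $I$ outside $H$. Its intent contains that of $I$. Suppose that it contains an attribute $a\notin I\cup H$. Then also $a\notin J$, so $a$ has neighbours $x\in I$ and $x'\in J$. Neither of them lies in $I\cap J$, because $I\wedge J$ is independent. Hence $x\in I\setminus J$ and $x'\in J\setminus I$ are two different elements of $H$, which is a contradiction. Thus $(I,I\wedge J)\in\theta_H$. The argument for joins is symmetric.

Now assume $N[E]\subseteq H$. An object $x\notin H$ has all its neighbours in $D$, and it belongs to a concept $I$ exactly when none of them does. Therefore, $I\cap D$ determines $I\setminus H$. This gives $\rho_D\subseteq\theta_H$, and so $\delta_D\subseteq\theta_H$. The other two inclusions are immediate.\qed
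\end{proof}

Thus, $\delta_D$ lies between the reductions to $D$ and to $D\setminus H_D$. The upper bound can be far from exact. For instance, $H_D=V$ is possible when $|E|=1$, although in this case $\delta_D=\rho_D$. A different argument is needed to prove that classes do merge.

\subsection{Collapsing subcontexts}

\begin{definition}
A set $U\subseteq V$ is \emph{collapsing} if, in the subcontext with non-incidence graph $G[U]$, the least local congruence containing the reduction to $D\cap U$ has a single class.
\end{definition}

Every set disjoint from $D$ is collapsing. The following rule produces larger collapsing sets from smaller ones.

\begin{lemma}\label{lem:merge}
Let $U\subseteq V$, fix a side, and let $\{Z_i\}$ be a nonempty family of subsets of $U$ contained in that side. Suppose that:
\begin{enumerate}
\item[(i)] every set $U\setminus N[Z_i]$ is collapsing;
\item[(ii)] every vertex of $U\setminus E$ on that side has, for some $i$, a neighbour in $U\setminus N(Z_i)$.
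\end{enumerate}
Then $U$ is collapsing.
\end{lemma}

\begin{proof}
We work in the subcontext on $U$, with its reduction $\rho$ and its least local congruence $\delta\supseteq\rho$. The concepts containing $Z_i$ form a convex sublattice. The map $I\mapsto I\setminus Z_i$ is an isomorphism from this sublattice onto the concept lattice of $G[U\setminus N[Z_i]]$, and it respects the attribute reductions. The restriction of $\delta$ to the sublattice is a local congruence containing the restriction of $\rho$. Hence, by (i), all concepts containing $Z_i$ lie in one class of $\delta$.

The top concept contains every $Z_i$ if the side is $B$, and the bottom concept does if the side is $A$. So the same class $\mathcal K$ is obtained for all $i$. Let $v\in U\setminus E$ lie on the chosen side, and take a neighbour $w\in U\setminus N(Z_i)$. A concept containing the independent set $Z_i\cup\{w\}$ belongs to $\mathcal K$ and omits $v$.

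If the side is $B$, it follows that the least element of $\mathcal K$ has empty extent, so it is the bottom. If the side is $A$, the greatest element of $\mathcal K$ has its intent contained in $E$, so it is $\rho$-equivalent to the top. In both cases, the convex set $\mathcal K$ contains the top and the bottom.\qed
\end{proof}

\begin{definition}
A \emph{tower} is a set $W$ partitioned into possibly empty layers $L_0,\dots,L_T$, where $L_0\subseteq E$, even layers consist of attributes and odd layers consist of objects, such that:
\begin{enumerate}
\item[(T1)] every edge of $G[W]$ joins consecutive layers;
\item[(T2)] every vertex of $L_1$ has a neighbour in $L_0$;
\item[(T3)] for $t\ge2$, every vertex of $L_t$ has neighbours in two different connected components of $G[L_{t-2}\cup L_{t-1}]$.
\end{enumerate}
The neighbours of a vertex in the preceding layer are its \emph{parents}.
\end{definition}

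Every vertex of $W\setminus E$ has a parent. Moreover, a subset of a tower that contains all parents of each of its vertices is again a tower, since deleting vertices does not join components.

\begin{example}
Let $A=\{a_1,a_2,a_3\}$, $B=\{b_1,b_2\}$, $R=\{(a_1,b_2),(a_2,b_1)\}$ and $D=\{a_3\}$. The graph $G$ is the path $a_1b_1a_3b_2a_2$, which is a tower with layers $\{a_1,a_2\}$, $\{b_1,b_2\}$ and $\{a_3\}$. The concepts $\{b_1,b_2\}$, $\{a_1,b_2\}$ and $\{a_2,b_1\}$ form one class of $\rho_D$. Their meet is the only other concept, $\{a_1,a_2,a_3\}$. Hence, $\delta_D$ has a single class.\qed
\end{example}

\begin{lemma}\label{lem:tower}
Every tower is collapsing.
\end{lemma}

\begin{proof}
We use induction on $|W|$. If $W=L_0\cup L_1$, then $W\cap D=\varnothing$ and we are done. Otherwise, let $L_T$, with $T\ge2$, be the last nonempty layer. By (T3), there are two components $C_1,C_2$ of $G[L_{T-2}\cup L_{T-1}]$ that meet $L_{T-1}$. Put $Z_i=C_i\cap L_{T-1}$. Then
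\[
W\cap N[Z_i]=C_i\cup(L_T\cap N(Z_i)).
\]
Any vertex with a parent in this set belongs to it. Thus $W\setminus N[Z_i]$ is a smaller tower, and so it is collapsing. Every vertex of $W\setminus E$ on the side of $L_{T-1}$ has a parent $w\notin L_T$. Since $w$ lies in at most one of $C_1$ and $C_2$, we have $w\notin N(Z_i)$ for some $i$. Lemma~\ref{lem:merge} applies.\qed
\end{proof}

The towers found in random contexts will occupy a vanishing fraction of the vertices. The next notion extends their collapse to the rest of the context.

\begin{definition}
A tower $W$ with $T\ge1$ is \emph{split} if $L_T$ is partitioned into sets $Q_1,Q_2$ such that no component of $G[L_{T-1}\cup L_T]$ meets both. Let $V_1$ be the side of $L_T$ and $V_2$ the other side. A set $Z\subseteq V_2\setminus N[W]$ is an \emph{anchor} of $W$ if
\[
Y=V_1\setminus(W\cup N(Z))
\]
is nonempty and there is a set $\Gamma\subseteq V_2\setminus(W\cup Z)$ such that:
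\begin{enumerate}
\item[(A1)] there are no edges between $Y$ and $W$, or between $\Gamma$ and $W\setminus L_T$;
\item[(A2)] for all distinct $x,x'\in\Gamma$ and $i\in\{1,2\}$, the vertex $x$ has a neighbour in $Q_i\setminus N(x')$;
\item[(A3)] every vertex of $V_2\setminus(W\cup Z\cup\Gamma)$ has at least two neighbours in $Y$;
\item[(A4)] for every $y\in Y$, at least two vertices of $\Gamma$ have $y$ as their only neighbour in $Y$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:anchor}
If some split tower has two disjoint anchors, then $\delta_D$ has a single class.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:merge} three times. Let $Z$ be an anchor of the split tower $W$, with associated sets $Y$ and $\Gamma$.

First, fix $y\in Y$. Let $X$ be the set of vertices of $V_2\setminus(W\cup Z)$ with no neighbour in $Y\setminus\{y\}$, and put $U_y=W\cup X\cup\{y\}$. By (A3), $X\subseteq\Gamma$, and by (A4), $X$ contains two neighbours $x_1,x_2$ of $y$. By (A1) and (A2), the set $U_y\setminus N[x_j]$ is a tower with layers
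\[
L_0,\ \dots,\ L_{T-1},\ L_T\setminus N(x_j),\ X\setminus\{x_j\}.
\]
It is therefore collapsing. Every $x\in X$ differs from some $x_j$, and then it has a neighbour in $L_T\setminus N(x_j)$. Every vertex of $(W\cap V_2)\setminus E$ has a parent in $W\setminus L_T$, which is not adjacent to $x_1$. Lemma~\ref{lem:merge}, applied to $\{x_1\}$ and $\{x_2\}$, shows that $U_y$ is collapsing.

Second, consider $U=V\setminus N[Z]=W\cup Y\cup(V_2\setminus Z)$ and the sets $Y\setminus\{y\}$, for $y\in Y$. By (A1), $U\setminus N[Y\setminus\{y\}]=U_y$. Each $y\in Y$ has a neighbour in $U_y$, and each vertex of $(W\cap V_1)\setminus E$ has a parent, which lies in every $U_y$. Hence, $V\setminus N[Z]$ is collapsing.

Finally, every vertex $v\in V_2\setminus(E\cup Z)$ has a neighbour outside $N(Z)$. We can take a parent if $v\in W$, a vertex of $L_T$ if $v\in\Gamma$ (by (A2), as $|\Gamma|\ge2$), and a vertex of $Y$ otherwise. Given two disjoint anchors, each vertex lies outside at least one of them. Applying Lemma~\ref{lem:merge} to these two sets, we conclude that $V$ is collapsing.\qed
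\end{proof}

When $G$ has many edges, a simpler criterion will suffice. Suppose that $E=\{a_1,a_2\}$, and write
\begin{equation}\label{eq:S}
S_0=B\setminus N(E),\qquad S_1=N(a_1)\setminus N(a_2),\qquad S_2=N(a_2)\setminus N(a_1).
\end{equation}
We call $Y\subseteq D$ \emph{separating} if $X=B\setminus N(Y)$ is disjoint from $S_0$ and, for $i=1,2$, the set $X\cap S_i$ is nonempty and contains a neighbour of every attribute in $D\setminus Y$.

\begin{lemma}\label{lem:sep}
If $|E|=2$ and there are separating sets $Y,Y'$ with $Y\cap Y'=\varnothing$ (possibly both empty), then $\delta_D$ has a single class.
\end{lemma}

\begin{proof}
Every attribute outside $Y$ has a neighbour in $X=B\setminus N(Y)$, so $I=X\cup Y$ is a concept. Let $I_i$ be the concept with extent $B\setminus N(Y\cup\{a_i\})$. This extent lies between $X\cap S_{3-i}$ and $X$, so $I_i\cap D=Y$. Thus $I$, $I_1$ and $I_2$ are $\rho_D$-equivalent. The extent of $I_1\wedge I_2$ is $X\cap S_0=\varnothing$, and so the $\delta_D$-class of the bottom contains $I$. Likewise, it contains a concept with intent $Y'$. The join of these two concepts has empty intent, so it is the top.\qed
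\end{proof}

\section{Impact of local congruences on random contexts}\label{sec:random}

We can now state the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $K$ with the following property. Suppose that $npq\to\infty$, and let $D$ be obtained by deleting $k=k(n)\ge2$ prescribed attributes from $\mathbb K(n,q)$.
\begin{enumerate}
\item[(i)] If $kn^2q^3\le1/25$, then whp $|H_D|\le5knq$, any two $\delta_D$-equivalent concepts agree outside $H_D$, and
\[
|\CC/\delta_D|\ge|\CC|^{1-1/(nq)}.
\]
\item[(ii)] If $kn^2q^3\ge100$ and $nq\ge(\log n)^K$, then whp $|\CC/\delta_D|=1$.
\end{enumerate}
For $k\le n/(\log n)^{3K}$, the second hypothesis of (ii) follows from the first.
\end{theorem}

The last assertion holds because $kn^2q^3\ge100$ means $d^3\ge100n/k$. Part (i) is proved in Section~\ref{sec:below}. For part (ii), by passing to subsequences, it suffices to treat separately the ranges
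\[
q\le n^{-1/100},\qquad n^{-1/100}\le q\le10^{-5},\qquad q\ge10^{-5}.
\]
This is done in Propositions~\ref{prop:small}, \ref{prop:middle} and~\ref{prop:large}.

In these proofs, pairs of vertices are revealed to be edges or non-edges in stages. Each probability is conditional on the information already revealed. A construction is abandoned if it encounters the failure of a property that holds whp.

\subsection{Below the threshold}\label{sec:below}

We prove Theorem~\ref{th:main}(i). Here $d\to\infty$ and $q\to0$. Reveal the edges at $E$ and put $s=\lfloor2kd\rfloor$. By~\eqref{eq:chernoff}, whp $|N(E)|\le s$.

Suppose that at least $s$ vertices are added to $N[E]$ in the construction of $H_D$, and let $S$ consist of the first $s$ of them. Each vertex of $S$ has two earlier neighbours in $N(E)\cup S$. This gives $2s$ distinct edges, none incident with $E$. The probability that such a configuration exists is at most
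\[
\binom{2n}{s}\binom{2s}{2}^{s}q^{2s}\le(4ensq^2)^s\le(8e/25)^s=o(1).
\]
Hence, whp
\[
|H_D|\le k+2s\le5kd\le\frac1{5dq}.
\]
By Theorem~\ref{th:barrier}, equivalent concepts agree outside $H_D$. In particular, every class has at most $2^{1/(5dq)}$ elements.

It remains to bound $|\CC|$ from below. Fix $u=\lfloor1/q\rfloor$ objects. A given one of them has no neighbour that is non-adjacent to the other $u-1$ with probability $(1-qp^{u-1})^n\le e^{-d/3}=o(1)$. By Markov's inequality, whp at least $1/(3q)$ of them have such a neighbour, and this gives an induced matching of that size. Each choice of one endpoint from every matching edge extends to a concept, and different choices give different concepts. Thus $|\CC|\ge2^{1/(3q)}$, and every class has at most $|\CC|^{1/d}$ elements.\qed

In this range, local congruences have a large advantage over congruences.

\begin{remark}\label{rem:con}
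If $(\log n)^2/n\le q\le1/2$, then whp the least lattice congruence containing $\rho_D$ has one class, for every $D\ne A$. Indeed, whp $G$ is connected, and no neighbourhood contains another on the same side, since $2n^2(1-pq)^n\to0$. Then every object is the extent of an atom and every attribute is the intent of a coatom. Deleting an attribute identifies its coatom with the top. If $a$ and $b$ are adjacent, then the coatom of $a$ and the atom of $b$ are complements. So a congruence identifies the former with the top if and only if it identifies the latter with the bottom. By connectedness, all atoms are identified with the bottom, and hence so is their join, the top.
\end{remark}

\subsection{Above the threshold: few missing incidences}

This is the range that contains the threshold.

\begin{proposition}\label{prop:small}
There is an absolute constant $K$ such that, if $k\ge2$, $kn^2q^3\ge100$, $d\ge(\log n)^K$ and $q\le n^{-1/100}$, then whp $\delta_D$ has a single class.
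\end{proposition}

\begin{proof}
We construct a split tower with two disjoint anchors. Put
\[
\gamma=\frac1{200},\quad r=300,\quad\eta=\frac1{5(r+1)},\quad K=\frac9{\gamma\eta},\quad h=\Big\lfloor\frac{d^{-\gamma}}q\Big\rfloor .
\]
Note that $h\ge n^{1/200}-1$. Let $\kappa=100/(n^2q^3)$. Since $k\ge\max\{2,\kappa\}$, we have $2\lceil\kappa/4\rceil\le k$. By~\eqref{eq:mono}, we may assume that $k=2\lceil\kappa/4\rceil$. As $\kappa=100/(d^2q)=o(h)$, the number $k$ is now even and satisfies
\[
50/(n^2q^3)\le k\le h.
\]
Whp all degrees in $G$ are at most $2d$, and we abandon the construction if a larger degree is revealed.

\medskip\noindent\emph{Step 1. The tower.}
Define $h_1=\min\{\lfloor kd/5\rfloor,h\}$ and $h_{t+1}=\min\{2h_t,h\}$. Let $T-1$ be the first index with $h_{T-1}=h$. Then $T=O(\log n)$, and for all $t$,
\begin{equation}\label{eq:ht}
h_t\ge(\log n)^2,\qquad nq^2h_t\ge9,\qquad qh_t\le d^{-\gamma}.
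\end{equation}
We take $L_0=E$. For $1\le t\le T-1$, the layer $L_t$ will consist of four blocks $L_t^{ij}$, $i,j\in\{1,2\}$, each of size $h_t$. The index $i$ is called the \emph{type}. Consequently, $W^-=L_0\cup\dots\cup L_{T-1}$ will have at most $13h$ vertices, and
\begin{equation}\label{eq:NW}
|N[W^-]|\le13h(2d+1)\le30nd^{-\gamma}=o(n).
\end{equation}
The same bound applies to the layers whose edges have been revealed at any earlier stage.

Split $E$ into equal halves $E_1,E_2$ and reveal its edges. An object has type $i$ if it has a neighbour in $E_i$ and none in $E_{3-i}$. Since $kq\to0$, the expected number of objects of each type is $(1+o(1))kd/2$. Whp there are at least $2h_1$ of each type, and we choose $L_1^{i1}$ and $L_1^{i2}$ among those of type $i$.

Suppose that $L_t$ has been chosen, where $1\le t\le T-1$, and that only the edges at $L_0\cup\dots\cup L_{t-1}$ have been revealed. The \emph{candidates} are the vertices on the side opposite to $L_t$ that lie outside $N[L_0\cup\dots\cup L_{t-1}]$. There are $(1-o(1))n$ of them. Reveal the edges at $L_t$. A candidate has type $i$ if it has neighbours in both $L_t^{1i}$ and $L_t^{2i}$, and none in the other two blocks. This happens, independently for different candidates, with probability
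\[
(1-p^{h_t})^2p^{2h_t}=(1+o(1))(qh_t)^2,
\]
uniformly in $t$.

If $t<T-1$, then by~\eqref{eq:ht} the expected number of each type is at least $8h_t$. Except with probability $\exp(-\Omega((\log n)^2))$, there are at least $4h_t\ge2h_{t+1}$ of each type. We choose $L_{t+1}^{i1}$ and $L_{t+1}^{i2}$ among those of type $i$. If $t=T-1$, the expected number of each type is $(1+o(1))nd^{-2\gamma}$. Whp we can choose a set $Q_i$ of
\[
u=\Big\lceil\frac{\log d}{10q}\Big\rceil=o(nd^{-2\gamma})
\]
candidates of type $i$, and we put $L_T=Q_1\cup Q_2$.

The total failure probability is $o(1)$. Conditions (T1) and (T2) hold by construction. In every layer $L_t$, $t\ge1$, vertices of different types have no common parent, so they lie in different components of $G[L_{t-1}\cup L_t]$. Every vertex in a layer $L_t$, $t\ge2$, has parents of both types. Hence, $W=W^-\cup L_T$ is a split tower.

\medskip\noindent\emph{Step 2. The set $\Gamma$.}
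Reveal the edges at $L_T$. Let $\Gamma$ consist of the vertices of $V_2\setminus N[W^-]$ with more than $r$ neighbours in each of $Q_1$ and $Q_2$. Define
\[
\Delta=V_2\setminus(W\cup\Gamma),\qquad P=V_2\setminus N[W]\subseteq\Delta .
\]
We have $p^u=d^{-1/10+o(1)}$, and $\Pr(\Bin(u,q)\le r)\le d^{-1/10+o(1)}$ by~\eqref{eq:low}. The expected size of $P$ is $nd^{-1/5+o(1)}$. Thus, by~\eqref{eq:NW}, Markov's inequality and~\eqref{eq:chernoff}, whp
\[
|\Delta|\le31nd^{-\gamma},\qquad|\Gamma|\ge n/2,\qquad|P|\ge6nd^{-1/4}.
\]
The probability that two vertices of $V_2\setminus W$ have $r$ common neighbours in $L_T$ is at most $n^2(2uq^2)^r\le n^2(q\log n)^r=o(1)$. Hence, whp (A2) holds.

Split $P$ into two parts of size at least $2nd^{-1/4}$, and let $P'$ be either part. We show that whp $P'$ contains an anchor. A union bound over the two parts and Theorem~\ref{th:anchor} will then finish the proof. So far, no pair with both ends outside $W$ has been revealed.

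\medskip\noindent\emph{Step 3. Covering the neighbours of the tower.}
Let $F=(V_1\cap N(W))\setminus W$. As $L_T\subseteq V_1$, we have $F\subseteq N(W^-)$, so $|F|\le30nd^{-\gamma}$. Let $s$ be the least integer with $np^s\le(\log n)^2/q$. Then $s\le1+(\log d)/q=o(nd^{-1/4})$.

Choose $Z_0\subseteq P'$ of size $s$ and reveal its edges to $F$. The expected size of $F\setminus N(Z_0)$ is at most $30d^{-\gamma}(\log n)^2/q=o(1/q)$, so whp this size is at most $1/q$. Except with probability at most $n\exp(-d^{3/4})$, each vertex of $F\setminus N(Z_0)$ has a neighbour in $P'\setminus Z_0$. Adding one such neighbour for each vertex, we obtain $Z_1\subseteq P'$ with
\[
F\subseteq N(Z_1),\qquad s\le|Z_1|\le s+1/q,\qquad|P'\setminus Z_1|\ge nd^{-1/4}.
\]
The choice of $Z_1$ used only edges to $F$. Reveal the remaining edges at $Z_1$, and put
\[
Y^+=V_1\setminus(W\cup N(Z_1))\subseteq V_1\setminus N[W].
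\]
The size of $Y^+$ is binomial with mean $(1-o(1))np^{|Z_1|}$. Since $p^{1+1/q}\to e^{-1}$, whp
\[
\frac{(\log n)^2}{4q}\le|Y^+|\le\frac{2(\log n)^2}{q}.
\]

\medskip\noindent\emph{Step 4. Shrinking $Y^+$.}
Condition (A4) requires a smaller set than $Y^+$, and we must obtain it without losing (A3). Put
\[
m=\Big\lceil\frac{(1-\gamma/2)\log d}q\Big\rceil,\qquad M=\Big\lceil\frac{\eta\log d}q\Big\rceil .
\]
Reveal the edges between $Y^+$ and $\Delta\setminus Z_1$. We claim that whp:
\begin{enumerate}
\item[(P1)] every vertex of $\Delta\setminus Z_1$ has at least two neighbours in $Y^+$;
\item[(P2)] any two vertices of $\Delta\setminus Z_1$ have at most $r$ common neighbours in $Y^+$;
\item[(P3)] for every $Y\subseteq Y^+$ with $|Y|\ge m$, fewer than $M$ vertices of $\Delta\setminus Z_1$ have at most $r+1$ neighbours in $Y$;
\item[(P4)] for every $\Phi\subseteq Y^+$ with $|\Phi|\le(r+1)M$, more than $|Y^+|$ vertices of $P'\setminus Z_1$ have no neighbour in $\Phi$.
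\end{enumerate}
Property (P1) follows from~\eqref{eq:chernoff}, and (P2) fails with probability at most $n^2(2q(\log n)^2)^r=o(1)$.

For (P3), it suffices to consider $|Y|=m$. By~\eqref{eq:low}, a given vertex has at most $r+1$ neighbours in $Y$ with probability $\pi\le d^{-1+\gamma/2+o(1)}$. So a given $Y$ violates (P3) with probability at most
\[
\Big(\frac{e|\Delta|\pi}M\Big)^M\le d^{-\gamma M/3}\le\exp\Big(-\frac{3(\log\log n)\log d}q\Big),
\]
where we used $\log d\ge K\log\log n$. The number of sets $Y$ is at most
\[
\Big(\frac{e|Y^+|}m\Big)^m\le(\log n)^{2m}\le\exp\Big(\frac{2(\log\log n)\log d}q\Big),
\]
and (P3) follows.

For (P4), we have $p^{|\Phi|}\ge d^{-1/5+o(1)}$. The number of vertices of $P'\setminus Z_1$ with no neighbour in $\Phi$ is therefore binomial with mean at least $2nd^{-1/2}$. It is smaller than $nd^{-1/2}$ with probability at most $2\exp(-nd^{-1/2}/6)$. There are at most $2^{|Y^+|}$ sets $\Phi$, and $|Y^+|=o(nd^{-1/2})$. This proves the claim.

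We now enlarge $Z=Z_1$ deterministically, writing $Y=Y^+\setminus N(Z)$ and keeping the following invariant:
\begin{equation}\label{eq:inv}
\text{every vertex of $\Delta\setminus Z$ has at least two neighbours in $Y$.}
\end{equation}
It holds initially by (P1). While $|Y|\ge m$, call a vertex of $\Delta\setminus Z$ \emph{critical} if it has at most $r+1$ neighbours in $Y$, and let $\Phi$ be the set of all neighbours in $Y$ of critical vertices. By (P3), $|\Phi|\le(r+1)M$. Add to $Z$ a vertex of $P'\setminus Z$ with no neighbour in $\Phi$.

Such a vertex exists by (P4): each earlier addition decreased $Y$, by~\eqref{eq:inv}, so at most $|Y^+|$ vertices have been added. Critical vertices lose no neighbours in $Y$. The other vertices of $\Delta\setminus Z$ had at least $r+2$ and lose at most $r$, by (P2). Thus~\eqref{eq:inv} is preserved, and the procedure ends with $|Y|<m$.

The final set $Y$ equals $V_1\setminus(W\cup N(Z))$. It is nonempty by~\eqref{eq:inv}, since $\Delta\setminus Z$ contains $P\setminus P'$. Condition (A1) holds by construction, and (A3) is~\eqref{eq:inv}.

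\medskip\noindent\emph{Step 5. Condition (A4).}
No pair between $Y$ and $\Gamma$ has been revealed. For each $y\in Y$, the number of vertices of $\Gamma$ whose only neighbour in $Y$ is $y$ is therefore binomial, with mean at least
\[
\frac n2\,qp^m=d^{\gamma/2+o(1)}\ge(\log n)^2.
\]
By~\eqref{eq:chernoff} and a union bound, whp (A4) holds. Hence $Z$ is an anchor.\qed
\end{proof}

\subsection{Above the threshold: the remaining densities}

By~\eqref{eq:mono}, from now on it is enough to consider $E=\{a_1,a_2\}$. We use the sets $S_0,S_1,S_2$ defined in~\eqref{eq:S}. In the intermediate range, a tower with two layers suffices.

\begin{proposition}\label{prop:middle}
If $k=2$ and $n^{-1/100}\le q\le10^{-5}$, then whp $\delta_D$ has a single class.
\end{proposition}

\begin{proof}
Put $\lambda=(\log n)/\ell$. Then $p^\lambda=1/n$, $q\lambda\le\log n$ and $\log n\le\lambda\le n^{1/100}\log n$. Reveal the edges at $E$. Whp $|N(E)|\le3nq$ and $|S_1|,|S_2|\ge nq/2$. Choose $Q_i\subseteq S_i$ of size $\lceil\lambda/4\rceil$. The layers $L_0=E$ and $L_1=Q_1\cup Q_2$ form a split tower $W$, with $V_1=B$ and $V_2\setminus W=D$.

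Reveal the edges at $L_1$. Whp the set $P=D\setminus N(L_1)$ has at least $\sqrt n/2$ elements. Call an ordered pair $(x,x')$ of distinct attributes of $D$ \emph{unfit} if, for some $i$, $x$ has no neighbour in $Q_i\setminus N(x')$. As $pq/\ell\ge p^2\ge0.99$, a given pair is unfit with probability at most $2(1-pq)^{\lambda/4}\le2n^{-0.247}$. So whp there are at most $n^{1.76}$ unfit pairs. Split $P$ into two nearly equal parts. As before, it suffices to find an anchor whp in each part $P'$.

Let $s$ be the least integer with $np^s\le0.95\lambda$, so that $s\le\lambda+1$. Choose $Z_0\subseteq P'$ of size $s$, and reveal its edges to $F=N(E)\setminus L_1$. The size of $F\setminus N(Z_0)$ is binomial with mean at most $3nqp^s\le3\log n$, so whp it is at most $6\log n$. Divide this set into at most $36\log(1/q)+1$ groups, each of size at most
\[
j=\Big\lfloor\frac{\log n}{3\log(1/q)}\Big\rfloor\ge\frac{\log n}{6\log(1/q)}.
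\]
Since $q^j\ge n^{-1/3}$ and $|P'\setminus Z_0|\ge\sqrt n/5$, whp each group has a common neighbour in $P'\setminus Z_0$. Adding one for each group gives a set $Z\subseteq P'$ with $F\subseteq N(Z)$ and
\[
p^{|Z|-s}\ge1-q(36\log(1/q)+1)\ge0.99 .
\]

Now reveal the edges between $Z$ and $S_0$. The set $Y=B\setminus(W\cup N(Z))$ equals $S_0\setminus N(Z)$. Its size is binomial with mean between $0.93\lambda$ and $0.95\lambda$, so whp
\[
0.9\lambda\le|Y|\le0.97\lambda .
\]
Finally, reveal the edges between $Y$ and $D\setminus Z$. Let $\Gamma$ be the set of attributes of $D\setminus Z$ with at most one neighbour in $Y$. Conditions (A1) and (A3) are immediate. By~\eqref{eq:low}, the attributes belong to $\Gamma$ independently with probability at most $2n^{-0.9}\log n$. The expected number of unfit pairs in $\Gamma$ is at most $4n^{-0.04}(\log n)^2=o(1)$, so whp (A2) holds. For each $y\in Y$, the number of attributes of $D\setminus Z$ whose only neighbour in $Y$ is $y$ is binomial with mean at least $(n/2)qn^{-0.97}\ge n^{0.02}/2$. These attributes lie in $\Gamma$, so whp (A4) holds by~\eqref{eq:chernoff}. Theorem~\ref{th:anchor} gives the result.\qed
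\end{proof}

The last range includes all fixed densities, as well as sparse relations $R$.

\begin{proposition}\label{prop:large}
Fix $q_0>0$. If $k=2$, $q\ge q_0$ and $np\to\infty$, then whp $\delta_D$ has a single class. If $q\in(0,1)$ is fixed, the failure probability is $O(n^{-3})$.
\end{proposition}

\begin{proof}
We find two disjoint separating sets and apply Lemma~\ref{lem:sep}. Put $\lambda=(\log n)^{3/2}/\ell$, so that $\sqrt{\log n}\le\lambda\le(\log n)^{3/2}/q_0$. Reveal the edges at $E$. Whp $npq/2\le|S_i|\le2np$ for $i=1,2$. We distinguish three cases.

\medskip\noindent\emph{Case 1: $np^2\ge\lambda$.}
Whp $|S_0|\le2np^2$. Let $s$ be the largest integer with $np^{s+1}\ge\lambda$. Then $1\le s=O(\log n)$. Also $np^{s+2}<\lambda$, which implies $(s+2)\ell\ge(\log n)/2$. Consequently,
\[
|S_0|p^s\le2\lambda\le12s\sqrt{\log n}.
\]
Take $s$ disjoint groups of $g=\lfloor n/(11s)\rfloor$ attributes of $D$. Let $\xi$ count the sets $Y$ that consist of one attribute from each group and satisfy $S_0\subseteq N(Y)$. If two such choices share $i$ attributes, a given object has a neighbour in both with probability
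\[
1-2p^s+p^{2s-i}=(1-p^s)^2+p^{2s}(p^{-i}-1).
\]
Consider the ratio between the probability that both choices are counted and the product of their individual probabilities. It equals $1$ if $i=0$. If $1\le i\le s$, then, since $1-p^s\ge q$, it is at most
\[
\exp\Big(\frac{|S_0|p^{2s-i}}{q^2}\Big)\le\exp\Big(\frac{12sp^{s-i}\sqrt{\log n}}{q^2}\Big)\le n^{i/2}.
\]
In the last step we used $sp^{s-i}\le i(1+s-i)p^{s-i}\le i(1+p+\dots+p^{s-i})\le i/q$. The proportion of pairs of choices sharing $i$ attributes is at most $(s/g)^i$. By Chebyshev's inequality,
\[
\Pr(\xi=0)\le\frac{\mathbb E\xi^2}{(\mathbb E\xi)^2}-1\le\sum_{i\ge1}\Big(\frac{s\sqrt n}g\Big)^i\le n^{-1/3}.
\]
The set $D$ has room for ten disjoint collections of groups, and these give independent trials. Except with probability at most $10n^{-3}$, at least two succeed.

Let $Y$ be either of two disjoint sets so obtained, and let $X=B\setminus N(Y)$. Only edges at $E$ and $S_0$ have been revealed. So $|X\cap S_i|$ is binomial with mean at least $q\lambda/2$, and whp it is at least $q\lambda/4$. Given this, the probability that some attribute of $D\setminus Y$ has no neighbour in $X\cap S_i$ is at most
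\[
np^{q\lambda/4}=n\exp\big(-q(\log n)^{3/2}/4\big)=O(n^{-3}).
\]
Hence, whp both sets are separating. If $q$ is fixed, then we are in this case and $\lambda$ has order $(\log n)^{3/2}$. By~\eqref{eq:chernoff}, all the exceptional probabilities above are then $O(n^{-3})$.

\medskip\noindent\emph{Case 2: $n^{-1/100}<np^2<\lambda$.}
Now $p\le n^{-1/2+o(1)}$, and whp $|S_0|\le n^{1/4}$. The probability that two attributes of $D$ have five common non-neighbours in $S_i$, for $i=1$ or $i=2$, is at most $2n^2(2np^3)^5=o(1)$. Outside this event, $\{y\}$ is separating whenever $y\in D$ is adjacent to all of $S_0$ and has at least five non-neighbours in each of $S_1$ and $S_2$. Splitting each of these two sets into five parts, we see that a given $y$ has these properties with probability at least
\[
q^{|S_0|}\prod_{i=1}^2\big(1-q^{\lfloor|S_i|/5\rfloor}\big)^5=\Omega(n^{-1/10}).
\]
These events are independent for different $y$, so whp at least two of them occur.

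\medskip\noindent\emph{Case 3: $np^2\le n^{-1/100}$.}
Whp $S_0=\varnothing$. For $i=1,2$, we have $|S_i|\to\infty$ and $p\le n^{-1/2}$, so $np^{|S_i|}\to0$. Thus, whp every attribute of $D$ has a neighbour in both $S_1$ and $S_2$, and the empty set is separating.\qed
\end{proof}

This completes the proof of Theorem~\ref{th:main}. For fixed densities, the collapse cannot be avoided by choosing the deleted attributes after inspecting the data.

\begin{corollary}\label{cor:all}
Fix $q\in(0,1)$. With probability $1-O(1/n)$, the context $\mathbb K(n,q)$ satisfies, for every $D\subseteq A$,
\[
\delta_D=\begin{cases}\rho_D&\text{if }|A\setminus D|\le1,\\ \CC\times\CC&\text{if }|A\setminus D|\ge2.\end{cases}
\]
In particular, this holds for a proportion $1-O(1/n)$ of all relations between $n$ attributes and $n$ objects.
\end{corollary}

\begin{proof}
The first case holds in every context, as shown in Section~\ref{sec:pre}. For the second, apply Proposition~\ref{prop:large} to each of the $\binom n2$ pairs of attributes, and then use~\eqref{eq:mono}. The last statement is the case $q=1/2$.\qed
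\end{proof}

\section{Conclusions and future work}\label{sec:con}

We have shown that, in every finite context, the least local congruence containing an attribute reduction is confined by a bootstrap percolation process, which can be run on the table without computing any concept. In square random contexts, under the hypotheses of Theorem~\ref{th:main}, this bound gives the correct threshold up to a constant factor. Below the threshold, the local congruence affects only $o(n)$ objects and attributes, even at densities where a congruence would identify all concepts (Remark~\ref{rem:con}). Above it, the quotient has one element. In that case, any modified context representing the quotient, as sought in~\cite{AMRimpact}, has a single concept.

Several questions remain open. The constants $1/25$ and $100$ have not been optimized, and we have not proved that the transition takes place at a single value of $kn^2q^3$. The exponent $K$ given by the proof is very large, and the supercritical behaviour for $nq<(\log n)^K$ is not determined here. Finally, real datasets usually have correlated attributes and many more objects than attributes. Theorems~\ref{th:barrier} and~\ref{th:anchor} apply to all finite contexts, so they provide a starting point for such models.

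\begin{thebibliography}{99}

\bibitem{AL}
M.~Aizenman, J.~L. Lebowitz, Metastability effects in bootstrap percolation, J. Phys. A 21 (1988) 3801--3813.

\bibitem{AMRweak}
R.~G. Arag\'on, J.~Medina, E.~Ram\'irez-Poussa, Reducing concept lattices by means of a weaker notion of congruence, Fuzzy Sets and Systems 418 (2021) 153--169.

\bibitem{AMRnon}
R.~G. Arag\'on, J.~Medina, E.~Ram\'irez-Poussa, Identifying non-sublattice equivalence classes induced by an attribute reduction in FCA, Mathematics 9 (2021) 565.

\bibitem{AMRimpact}
R.~G. Arag\'on, J.~Medina, E.~Ram\'irez-Poussa, Impact of local congruences in variable selection from datasets, J. Comput. Appl. Math. 404 (2022) 113416.

\bibitem{Beck}
J.~Beck, An algorithmic approach to the Lov\'asz local lemma. I, Random Structures Algorithms 2 (1991) 343--365.

\bibitem{BMRS}
M.~J. Ben\'itez-Caballero, J.~Medina, E.~Ram\'irez-Poussa, D.~\'Sl\c{e}zak, A computational procedure for variable selection preserving different initial conditions, Int. J. Comput. Math. 97 (2020) 387--404.

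\bibitem{CLR}
J.~Chalupa, P.~L. Leath, G.~R. Reich, Bootstrap percolation on a Bethe lattice, J. Phys. C 12 (1979) L31--L35.

\bibitem{GW}
B.~Ganter, R.~Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

\bibitem{JLR}
S.~Janson, T.~{\L}uczak, A.~Ruci\'nski, Random Graphs, Wiley, 2000.

\bibitem{JLTV}
S.~Janson, T.~{\L}uczak, T.~Turova, T.~Vallier, Bootstrap percolation on the random graph $G_{n,p}$, Ann. Appl. Probab. 22 (2012) 1989--2047.

\bibitem{KS}
M.~Koyda, G.~Stumme, Factorizing lattices by interval relations, arXiv:2212.10208, 2022.

\bibitem{Sakurai}
T.~Sakurai, On formal concepts of random formal contexts, arXiv:2101.11023, 2021.

\bibitem{Random26}
Formal concepts in random binary contexts: asymptotic enumeration, concentration, and higher-dimensional extensions, preprint, arXiv:2612.13217, 2026.

\end{thebibliography}

\end{document}
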